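# Variance-Capped Doubly Robust Estimation for Post-Click Conversion Rate Prediction Under Sparse Data and Misspecified Propensities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-Click Conversion Rate (CVR) models are debiased by reweighting clicked events with learned propensity scores $q_1,\dots,q_n$. When these scores are wrong, the variance of the doubly robust (DR) estimator can scale with $\sum_i q_i^{-2}$. Batch-adaptive normalization was recently proposed as a remedy, but it is not exactly unbiased. We study how far such stabilization can go. We assume independent clicks, fixed scores $q_i\le 1/2$, and imputation errors bounded by $M$. We construct an exactly doubly robust estimator whose variance is at most
$$\frac{M^2}{n^2}\Big(\sum_i\frac{1-q_i}{q_i}+\frac{5}{\min_i q_i^2}\Big)$$
for **every** vector of true propensities. The first term is the classical minimax variance of unbiased estimation with accurate scores. Among exactly doubly robust estimators, our bound is within a factor 21 of optimal, and its leading constant is optimal when the first term dominates. The second term has the optimal order for equal scores at most $1/4$. We also obtain tail and bias bounds that hold for all true propensities. Finally, we prove two limits of batch adaptivity. Exactly doubly robust estimators that work in batches of size $b$ improve the worst-case variance of DR by at most a factor $b$. On an explicit instance, nearly unbiased estimators that rescale all weights by one click-dependent factor lose a factor of order $\sqrt n$.

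**CCS Concepts:** • Information systems → Recommender systems

**Additional Key Words and Phrases:** Post-Click Conversion Rate, Doubly Robust Learning, Minimax Variance, Misspecification

## 1 Introduction

A conversion can be observed only after a click, so CVR models are trained on data that suffer from selection bias. **Doubly Robust (DR)** learning [16, 20] corrects this bias by combining imputed errors with inverse propensity weights. It is unbiased if either the imputed errors or the learned propensity scores are accurate.

Sparse clicks make the weights large. With accurate scores $q_i$, a user–item pair contributes a variance of order $1/q_i$. With inaccurate scores, it can contribute $1/q_i^2$. Pan et al. [15] respond with the **Batch-Adaptive DR (BADR)** estimator, which divides each batch by the sum of its observed weights. They derive large-batch expansions of its bias and variance and argue that it is more robust than DR to small scores.

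Their work raises a quantitative question. If the clicks in a batch may be used to adjust its weights, how small can the variance be made, simultaneously for all true propensities, without giving up double robustness? Some dependence on $1/q_i$ is unavoidable even for accurate scores [1, 5]. We show that misspecification need add only a constant multiple of the single largest squared weight.

Our contributions are as follows. The upper bounds assume $q_i\le1/2$, which covers the sparse regime.

— We propose the **Variance-Capped DR (VCDR)** estimator. It is exactly doubly robust, and its variance obeys one finite-sample bound for all true propensities (Theorem 3.3).

— We bound its bias by the excess cross-entropy of the propensity model, and we prove a sub-Gaussian tail bound for all true propensities (Theorems 3.4 and 3.5).

— We prove lower bounds for all exactly doubly robust estimators, linear or not. They match the variance bound up to a constant factor, and in the leading constant when no single weight dominates (Theorem 3.7).

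— We determine the optimal worst-case variance at each batch size up to constants. We also show that BADR's form of normalization can be polynomially suboptimal within a batch (Theorems 3.9 and 3.10).

## 2 Preliminaries

### 2.1 Problem Formulation

Index the user–item pairs by $\mathcal D=\{1,\dots,n\}$. Pair $i$ has prediction error $e_i$, imputed error $\hat e_i$, and deviation $\delta_i=e_i-\hat e_i\in[-M,M]$. The target is $\mathcal L_{ideal}=n^{-1}\sum_i e_i$.

The click indicators $o_i\sim\mathrm{Bernoulli}(p_i)$ are independent, and $\delta_i$ is observed only on the click set $A=\{i:o_i=1\}$. The true propensities $p\in[0,1]^n$ are unknown. The learned scores are $q_i\in(0,1]$, with weights $w_i=1/q_i$ and $w_{\max}=\max_i w_i$. As in the analysis of [15], the errors, imputations and learned scores are fixed, and only the clicks are random.

Every estimator can be written as
$$\mathcal L=\frac1n\Big(\sum_i\hat e_i+T\Big),$$
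where $T=T(A,\delta_A)$ may also depend on $q$ and $\hat e$. **We state results for $T$ and set $M=1$.** On the scale of the loss, biases and deviations are multiplied by $M/n$, and variances by $M^2/n^2$.

We call $T$ *exactly doubly robust* if $\mathbb E_pT=\sum_i\delta_i$ whenever $p=q$ or $\delta=0$. Its *worst-case variance* is
$$V(T)=\sup_{p\in[0,1]^n,\ \delta\in[-1,1]^n}\operatorname{Var}_p(T).$$
Let $V^*$ be the infimum of $V(T)$ over exactly doubly robust estimators. By convexity of the variance, $V$ does not increase if we average out auxiliary randomization or replace $T$ by its odd part $\{T(A,\delta_A)-T(A,-\delta_A)\}/2$.

### 2.2 Existing Estimators

*2.2.1 DR Estimator.* The estimator $T_{DR}=\sum_{i\in A}w_i\delta_i$ is exactly doubly robust. At $p=q$ its variance is $\sum_i\delta_i^2(w_i-1)$, which is at most
$$V_0=\sum_i\frac{1-q_i}{q_i}.$$
This is the minimax variance of unbiased estimation when $p=q$ is known [1]. Over all $p$, however, $V(T_{DR})=\frac14\sum_iw_i^2$.

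*2.2.2 BADR Estimator.* On a single batch, BADR is
$$\mathcal L_{BADR}=\frac{\sum_i\hat e_i+\sum_{i\in A}w_i\delta_i}{\sum_{i\in A}w_i}.$$
When $\delta=0$, it equals $\mathcal L_{ideal}$ times $n/\sum_{i\in A}w_i$, so it is not exactly doubly robust in general.

Its variance is also not uniformly small. Let two pairs have $p_i=1/2$ and deviations $1$ and $-1$, and let all other $p_i$ vanish. The odd part of $T$ then takes each of the values $\pm n$ with probability $1/4$. Hence $V(T)\ge n^2/2$, however empty batches are treated.

## 3 Method

We first define the VCDR estimator and bound its variance, bias and tails. We then prove the lower bounds and compare VCDR with BADR.

### 3.1 Motivation

Table 1 summarizes the comparison. With a common score of $0.02$, for example, the worst-case variance of $T_{DR}$ is $625n$. That of VCDR is at most $49n+12500$, and no exactly doubly robust estimator goes below $49n$.

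**Table 1.** Worst-case variance on one batch of $n\ge2$ pairs with $q_i\le1/2$.

| Estimator | Exactly doubly robust | $V(T)$ |
|---|---|---|
| DR | Yes | $\frac14\sum_iw_i^2$ |
| BADR | No | at least $n^2/2$ |
| VCDR | Yes | at most $V_0+5w_{\max}^2$ |
| Any exactly doubly robust estimator | Yes | at least $\max\{V_0,\ w_{\max}^2/4\}$ |

Two ideas guide the construction. First, variance is driven by squared weights, so we fix a sum of squares in place of the sum used by BADR. Second, normalization makes each click move the other weights, which could create new variance. We choose the adjustment so that the leading effect of this interaction is a negative square.

### 3.2 VCDR Estimator

Throughout Sections 3.2 and 3.3, assume $q_i\le1/2$ for all $i$. Put $\xi_i=w_i^2-2w_i\ge0$. Add an artificial index $0$, called the *anchor*, with $\xi_0=w_{\max}^2$. For $i\ge0$, let $g_i=\xi_i/(1+\xi_i)$. For $0<\theta<1/g_0$, define
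$$y_i(\theta)=(1-\theta g_i)^{-1/2},\qquad x_i(\theta)=y_i(\theta)^2-1.$$
Both functions are convex and nondecreasing, and $0\le x_i\le x_0$. Also $x_i(1)=\xi_i$, and $1+y_i(1)=w_i$ for $i\ge1$. Set
$$B=\sum_{i=1}^nq_i\xi_i+5\xi_0,\qquad \Lambda=n+B=V_0+5w_{\max}^2 .$$

Let $A^+$ consist of $A$ and three copies of the anchor. Define $\theta_A$ by the *budget equation*
$$\sum_{i\in A^+}x_i(\theta_A)=B. \tag{1}$$
The left side increases continuously from $0$ to $\infty$, so the solution is unique. Moreover, $\theta_C\ge\theta_A$ whenever $C\subseteq A$.

Write $\mathbb E^i$ for expectation under $p=q$, conditional on $o_i=1$. The VCDR estimator is
$$T_{VCDR}=\sum_{i\in A}c_i\{1+y_i(\theta_A)\}\,\delta_i,\qquad c_i=\frac{w_i}{\mathbb E^i[1+y_i(\theta_A)]}. \tag{2}$$
The constants $c_i$ depend only on $q$. They make the estimator unbiased at $p=q$, and it vanishes at $\delta=0$. Thus it is exactly doubly robust.

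We will repeatedly use one identity. Take two parameters $\theta$ and $\theta'=(1+r)\theta$ in $(0,1/g_0)$, and mark values at $\theta'$ by primes. Since $1-\theta'g_i=(1-\theta g_i)(1-rx_i)$,
$$rx_0<1,\qquad y_i'=y_i(1-rx_i)^{-1/2},\qquad x_i'-x_i=r\,x_i\,y_i'^2 . \tag{3}$$

### 3.3 Theoretical Analysis

The first lemma shows that enforcing unbiasedness never enlarges a weight.

**Lemma 3.1 (Calibration).** *For every $i\in\mathcal D$, we have $0<c_i\le1$ and $\mathbb E^i x_i(\theta_A)\ge\xi_i$.*

*Proof.* By Jensen's inequality, it suffices to show $\mathbb E^i\theta_A\ge1$. Let
$$S(A)=\sum_{l\in A^+}\xi_l\,y_l(\theta_A)^2>0.$$
Apply (3) with $\theta=1$ and $\theta'=\theta_A$, and sum over $A^+$. By (1),
$$\theta_A-1=\frac{2\xi_0-\sum_{j=1}^n(o_j-q_j)\xi_j}{S(A)}. \tag{4}$$

If $j\in A$ is removed, the remaining $x_l$ all weakly increase, and their total increase is $x_j(\theta_A)$. Hence $S(A\setminus j)-S(A)\le\xi_0x_j(\theta_A)$. Convexity of $s\mapsto1/s$ gives
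$$\frac1{S(A)}-\frac1{S(A\setminus j)}\le\frac{\xi_0x_j(\theta_A)}{S(A)^2}.$$
For $j\ne i$, independence of the clicks therefore yields
$$\mathbb E^i\frac{o_j-q_j}{S(A)}=(1-q_j)\,\mathbb E^i\Big[o_j\Big(\frac1{S(A)}-\frac1{S(A\setminus j)}\Big)\Big]\le\xi_0\,\mathbb E^i\frac{o_jx_j(\theta_A)}{S(A)^2}.$$

Multiply by $\xi_j$ and sum over $j\ne i$. Since $\sum_{j\in A}\xi_jx_j(\theta_A)\le S(A)$, the result is at most $\xi_0\mathbb E^i[1/S(A)]$. The term $j=i$ obeys the same bound, because $(1-q_i)\xi_i\le\xi_0$. So the right side of (4) has nonnegative expectation. □

The second lemma is deterministic. It is the reason the true propensities will not matter.

**Lemma 3.2 (Leave-One-Out Inequality).** *Let $z\in[-1,1]^n$ and $F(A)=\sum_{i\in A}z_iy_i(\theta_A)$. For every $A$,*
$$\sum_{j\in A}\{F(A)-F(A\setminus j)\}^2\le\sum_{j\in A}z_j^2y_j(\theta_A)^2+3x_0(\theta_A).$$

*Proof.* Evaluate all $x_i$ and $y_i$ at $\theta_A$. Put
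$$h_i=x_iy_i^2,\qquad H=\sum_{i\in A^+}h_i,\qquad r_j=\theta_{A\setminus j}/\theta_A-1\ge0.$$
By (1) and (3), for $j\in A$,
$$\sum_{i\in A^+\setminus j}\frac{r_jh_i}{1-r_jx_i}=x_j. \tag{5}$$

*Step 1: the size of $r_j$.* Equation (5) implies
$$x_j(1-r_jx_0)\le r_j(H-h_j)\le x_j.$$
Both $h_j$ and $x_jx_0$ are at most $x_jy_0^2$. Also $H-h_j\ge3h_0\ge3x_0^2$. Therefore
$$|x_j-r_jH|\le r_jx_jy_0^2,\qquad r_jx_0\le\tfrac13. \tag{6}$$
Next, $r_j\le x_j/(H-h_0)$ and $x_j^2\le h_jx_0/y_0^2\le h_j$. Since $\sum_{j\in A}h_j=H-3h_0$,
$$\sum_{j\in A}r_jx_j\le\frac{x_0}{y_0^2},\qquad \sum_{j\in A}r_j^2\le\frac{H-3h_0}{(H-h_0)^2}\le\frac1H. \tag{7}$$

*Step 2: expansion.* For $0\le s<1$, write $(1-s)^{-1/2}=1+s/2+\psi(s)$. The power series shows that $0\le\psi(s)\le s^2/\{2(1-s)\}$. Let $v_j=z_jy_j$ and $Z=\sum_{i\in A}v_ix_i$. By (3),
$$F(A)-F(A\setminus j)=v_j-\tfrac12r_jZ-\varepsilon_j,$$
where
$$\varepsilon_j=-\tfrac12r_jv_jx_j+\sum_{i\in A\setminus j}v_i\psi(r_jx_i).$$
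Using $|v_i|\le y_0$, $x_i^2\le h_i$ and (5), we get $|\varepsilon_j|\le y_0r_jx_j$. Set $a=\sqrt{x_0/3}$. Then (6) and (7) give
$$\sum_{j\in A}|v_j\varepsilon_j|\le x_0,\qquad\sum_{j\in A}\varepsilon_j^2\le a^2 .$$

*Step 3: the cross term.* By (6), (7) and $H\ge3x_0y_0^2$,
$$\Big|H\sum_{j\in A}v_jr_j-Z\Big|\le y_0^3\sum_{j\in A}r_jx_j\le x_0y_0\le a\sqrt H.$$
With $Y=|Z|/\sqrt H$, it follows that $Z\sum_jv_jr_j\ge Y^2-aY$. By (7) and the triangle inequality, $\sum_j(r_jZ/2+\varepsilon_j)^2\le(Y/2+a)^2$. Expanding the square,
$$\begin{aligned}
\sum_{j\in A}\big(v_j-\tfrac12r_jZ-\varepsilon_j\big)^2-\sum_{j\in A}v_j^2
&\le-Y^2+aY+2x_0+(Y/2+a)^2\\
&=-\tfrac34Y^2+2aY+a^2+2x_0\\
&\le\tfrac73a^2+2x_0\le3x_0 .
\end{aligned}$$
This proves the lemma. □

**Theorem 3.3 (Variance of the VCDR Estimator).** *Suppose $q_i\le1/2$ for all $i$. For all $p\in[0,1]^n$ and $\delta\in[-1,1]^n$,*
$$\operatorname{Var}_p(T_{VCDR})\le\Lambda=V_0+5w_{\max}^2 .$$
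*Moreover, for every $\delta\in[-1,1]^n$,*
$$\operatorname{Var}_q(T_{VCDR})\le\operatorname{Var}_q(T_{DR})+5w_{\max}^2 .$$

*Proof.* Put $z_i=c_i\delta_i$, so that $|z_i|\le|\delta_i|$ by Lemma 3.1. Then $T(A)=\sum_{i\in A}z_i+F(A)$.

The Efron–Stein inequality [2, Theorem 3.1] states that $\operatorname{Var}T\le\sum_j\mathbb E(T-T_j)^2$ for any functions $T_j$ of $(o_l)_{l\ne j}$. Choose $T_j=T(A\setminus j)+z_j$. Then $T-T_j$ equals $F(A)-F(A\setminus j)$ for $j\in A$, and $-z_j$ otherwise. By Lemma 3.2 and (1),
$$\begin{aligned}
\operatorname{Var}_pT&\le\sum_j\delta_j^2+\mathbb E_p\Big[\sum_{j\in A}\delta_j^2x_j(\theta_A)+3x_0(\theta_A)\Big]\\
&=\sum_j\delta_j^2+B-\sum_j(1-\delta_j^2)\,\mathbb E_p[o_jx_j(\theta_A)].
\end{aligned}$$
This is at most $n+B=\Lambda$.

At $p=q$, Lemma 3.1 gives $\mathbb E_q[o_jx_j(\theta_A)]\ge q_j\xi_j$. The bound becomes $\sum_j\delta_j^2(1+q_j\xi_j)+5\xi_0$, and $1+q_j\xi_j=w_j-1$. □

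*Remark.* Uniformity in $p$ matters most when the imputation model is the accurate one. Suppose the $\delta_i\in[-1,1]$ are random and, given $A$, centered and uncorrelated. Let $W_i$ be the weight of pair $i$ in (2), with $W_i=0$ off $A$. Then $(W_i-1)^2\le1+o_ix_i(\theta_A)$, so
$$\mathbb E\Big(T_{VCDR}-\sum_i\delta_i\Big)^2\le\mathbb E\sum_i(W_i-1)^2\le\Lambda .$$
The mean squared error is thus at most $\Lambda$ when either model is accurate. For DR it can reach $\sum_i(w_i-1)^2$.

We next bound the bias when both models are wrong. Define the Fisher–Rao distance and the excess cross-entropy of the propensity model by
$$d(p,q)=2\Big\{\sum_i(\arcsin\sqrt{p_i}-\arcsin\sqrt{q_i})^2\Big\}^{1/2},\qquad \mathcal E=\frac1n\sum_i\mathrm{KL}(p_i\|q_i).$$

**Theorem 3.4 (Bias of the VCDR Estimator).** *Suppose $q_i\le1/2$ for all $i$. For all $p$ and $\delta\in[-1,1]^n$,*
$$\Big|\mathbb E_pT_{VCDR}-\sum_i\delta_i\Big|\le\sqrt\Lambda\,d(p,q)\le2\sqrt{\Lambda n\mathcal E}.$$

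*Proof.* We show that every estimator satisfies the integrated Cramér–Rao inequality
$$|\mathbb E_pT-\mathbb E_qT|\le\sqrt{V(T)}\,d(p,q). \tag{8}$$
Join $q$ to $p$ by $p_i(t)=\sin^2\phi_i(t)$, where $\phi_i:[0,1]\to[0,\pi/2]$ is affine. For $0<t<1$, the derivative of $\mathbb E_{p(t)}T$ is the covariance of $T$ with the score. The score has variance $4\sum_i\dot\phi_i^2=d(p,q)^2$. Cauchy–Schwarz and integration prove (8). Theorem 3.3 then gives the first inequality.

For the second, put $\Delta_i=\arcsin\sqrt{p_i}-\arcsin\sqrt{q_i}$. By Jensen's inequality,
$$\mathrm{KL}(p_i\|q_i)\ge-2\log\Big(\sqrt{p_iq_i}+\sqrt{(1-p_i)(1-q_i)}\Big)=-2\log\cos\Delta_i\ge\Delta_i^2 .$$
Summing over $i$ gives $d(p,q)^2\le4n\mathcal E$. □

**Theorem 3.5 (Tail Bound of the VCDR Estimator).** *Suppose $q_i\le1/2$ for all $i$. For all $p$, $\delta\in[-1,1]^n$ and $t>0$,*
$$\mathbb P_p\big(|T_{VCDR}-\mathbb E_pT_{VCDR}|>t\big)\le2e^{-t^2/(30\Lambda)}.$$

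*Proof.* We first compare nested click sets $C\subseteq A$. Use unprimed values at $\theta_A$ and primed values at $\theta_C=(1+r)\theta_A$. Put
$$U=\sum_{j\in A\setminus C}x_j,\qquad R=\sum_{i\in C^+}x_iy_i'^2,\qquad X^2=\sum_{i\in A^+}x_i^2 .$$
By (1) and (3), $rR=U$. We have $R\ge\sum_{i\in C^+}x_i^2$. Since $rx_0<1$, we also have $R\ge x_0U\ge\sum_{j\in A\setminus C}x_j^2$. Hence $R\ge X^2/2$.

By (3), $0\le y_i'-y_i\le rx_iy_i'$. Cauchy–Schwarz gives
$$\sum_{i\in C}(y_i'-y_i)\le r\sqrt{BR}=U\sqrt{B/R}\le\sqrt{2B}\,U/X.$$
Consequently $|T(A)-T(C)|\le\sum_{j\in A\setminus C}\alpha_j(o)$, where
$$\alpha_j(o)=o_j\big(1+y_j+\sqrt{2B}\,x_j/X\big).$$
These coefficients satisfy
$$\|\alpha(o)\|_2\le\sqrt n+\sqrt\Lambda+\sqrt{2B}\le\kappa:=(1+\sqrt3)\sqrt\Lambda .$$
Passing through the intersection of two arbitrary click sets, we obtain
$$|T(o)-T(o')|\le\sum_j\mathbf 1\{o_j\ne o_j'\}\{\alpha_j(o)+\alpha_j(o')\}. \tag{9}$$

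The rest is Marton's coupling argument [13]. Let $P=\mathbb P_p$ and $Q\ll P$. Generate $o\sim P$ and $o'\sim Q$ one coordinate at a time. At step $j$, maximally couple the marginal $P_j$ with $Q_j=Q(\cdot\mid o'_{<j})$. Then
$$\mathbb P(o_j\ne o_j'\mid o,o'_{<j})=\Big(1-\frac{Q_j(o_j)}{P_j(o_j)}\Big)_+,\qquad
\mathbb P(o_j\ne o_j'\mid o',o_{<j})=\Big(1-\frac{P_j(o_j')}{Q_j(o_j')}\Big)_+ .$$
The expected squares of these two quantities add up to
$$\mathbb E\sum_{s\in\{0,1\}}\frac{\{P_j(s)-Q_j(s)\}^2}{\max\{P_j(s),Q_j(s)\}}\le2\,\mathbb E\,\mathrm{KL}(Q_j\|P_j).$$
Here $0/0=0$, and we used the Taylor bound $v\log(v/u)-v+u\ge(v-u)^2/(2\max\{u,v\})$.

Now (9), Cauchy–Schwarz and the chain rule for relative entropy give
$$|\mathbb E_QT-\mathbb E_PT|\le2\kappa\sqrt{\mathrm{KL}(Q\|P)}.$$
Taking $dQ\propto e^{\lambda T}dP$,
$$\log\mathbb E_Pe^{\lambda(T-\mathbb E_PT)}=\lambda(\mathbb E_QT-\mathbb E_PT)-\mathrm{KL}(Q\|P)\le\lambda^2\kappa^2 .$$
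Chernoff's bound finishes the proof, since $4\kappa^2<30\Lambda$. □

Theorems 3.4 and 3.5 and a union bound give the following result, stated on the original scale.

**Corollary 3.6 (Generalization Error Bound).** *Suppose $q_i\le1/2$ for all $i$. Let $\mathcal H$ be a finite class of models whose deviations are fixed and bounded by $M$. For any $p$, with probability at least $1-\eta$, every model in $\mathcal H$ satisfies*
$$|\mathcal L_{VCDR}-\mathcal L_{ideal}|\le\frac{M\sqrt\Lambda}{n}\Big(2\sqrt{n\mathcal E}+\sqrt{30\log(2|\mathcal H|/\eta)}\Big).$$

### 3.4 Lower Bounds

The bound $V^*\ge V_0$ is known [1, Theorem 1]. We extend its random-sign argument to true propensities that differ from the learned ones.

**Theorem 3.7 (Lower Bounds).** *Let $T$ be any exactly doubly robust estimator.*

(a) *For every $q$, we have $V(T)\ge\max\{V_0,\ w_{\max}^2/4\}$.*

(b) *If $q_i\le1/4$ for all $i$, then*
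$$V(T)\ge V_0+\frac{\sum_iw_i^3}{200\sum_iw_i}.$$

(c) *If $q_i<1$ for all $i$ and $|\mathbb E_pT-\sum_i\delta_i|\le K\,d(p,q)$ for all $p$ and $\delta$, then $K\ge\sqrt{V_0}$.*

*Proof.* Let $\sigma$ be uniform on $\{-1,1\}^n$, and put $u_i(A)=\mathbb E_\sigma[\sigma_iT(A,\sigma_A)]$. This vanishes when $i\notin A$. Hence $u_i=o_i\omega_i$ for a function $\omega_i$ of the other clicks. Bessel's inequality in $\sigma$ gives, for any estimator and any $p$,
$$V(T)\ge\sum_i\operatorname{Var}_pu_i=\sum_i\Big\{p_i\operatorname{Var}_p\omega_i+p_i(1-p_i)(\mathbb E_p\omega_i)^2\Big\}. \tag{10}$$
Unbiasedness at $p=q$ gives $\mathbb E_qu_i=1$, and so $\mathbb E_q\omega_i=w_i$.

(a) Put $s_i^2=\operatorname{Var}_q\omega_i$ and $G=V(T)-V_0$. Taking $p=q$ in (10) gives
$$G\ge\sum_iq_is_i^2\ge0. \tag{11}$$
Next choose a pair $i$ of largest weight, change $p_i$ to $1/2$, and keep $p_j=q_j$ elsewhere. This does not change the law of $\omega_i$. Thus (10) gives $V(T)\ge w_{\max}^2/4$.

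(b) Put $W=\sum_iw_i$ and $\rho=\sum_iw_i^3/W\le w_{\max}^2$. If $W\le w_{\max}^2/8$, part (a) gives $G\ge w_{\max}^2/8\ge\rho/200$.

Otherwise take $p_i=q_i+w_i/(16W)$, so that $p_i\le3q_i/2\le3/8$. Since $1-p_i-q_i\ge3/8$,
$$\sum_ip_i(1-p_i)w_i^2\ge V_0+\frac{3\rho}{128}.$$
Let $\chi^2$ be the chi-square divergence of $\mathbb P_p$ from $\mathbb P_q$. Then
$$1+\chi^2=\prod_i\Big(1+\frac{(p_i-q_i)^2}{q_i(1-q_i)}\Big)\le\exp\Big(\frac{\rho}{192W}\Big).$$
The exponent is at most $1/24$, so $\chi^2\le3\rho/(512W)$.

Cauchy–Schwarz gives $|\mathbb E_p\omega_i-w_i|\le\chi s_i$, and hence $(\mathbb E_p\omega_i)^2\ge w_i^2-2w_i\chi s_i$. By (11), $\sum_is_i\le\sqrt{WG}$. Substituting into (10) and using $p_iw_i\le3/2$,
$$G\ge\frac{3\rho}{128}-3\chi\sqrt{WG}\ge\frac{3\rho}{128}-\frac14\sqrt{\rho G}.$$
This inequality fails for $G<\rho/200$.

(c) Let $\mu_i(\delta)=\mathbb E_q[T\mid o_i=1]-\mathbb E_q[T\mid o_i=0]$. This is the partial derivative of $\mathbb E_pT$ in $p_i$ at $p=q$. In the coordinates $2\arcsin\sqrt{p_i}$, the hypothesis bounds the norm of the gradient at $q$ by $K$. Thus
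$$\sum_iq_i(1-q_i)\mu_i(\delta)^2\le K^2.$$
Since $\mathbb E_\sigma[\sigma_i\mu_i(\sigma)]=\mathbb E_q\omega_i=w_i$, we have $\mathbb E_\sigma\mu_i(\sigma)^2\ge w_i^2$. Averaging over $\delta=\sigma$ gives $K^2\ge V_0$. □

Combining Theorems 3.3 and 3.7 gives the minimax statement.

**Corollary 3.8 (Minimax Variance).** *If all $q_i\le1/2$, then $\Lambda/21\le V^*\le\Lambda$. Along any sequence of such instances with $w_{\max}^2/V_0\to0$, we have $V^*/V_0\to1$. If all scores equal $q\le1/4$, then for every $n$,*
$$\frac1{200q^2}\le V^*-\frac{n(1-q)}q\le\frac5{q^2}.$$

*Remark.* By part (c), the factor $\sqrt\Lambda$ in Theorem 3.4 is also asymptotically optimal when $w_{\max}^2/V_0\to0$. A tail bound $2e^{-t^2/\tau}$ implies a variance of at most $2\tau$. Therefore the scale in Theorem 3.5 is optimal up to a constant factor among bounds of that form for exactly doubly robust estimators.

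### 3.5 Comparison between VCDR and BADR

BADR makes two design choices. It processes batches separately, and it applies one normalizing factor to a whole batch. We quantify the cost of each.

Fix a partition of $\mathcal D$ before seeing the clicks. Call $T$ *batch-local* if it is a sum of terms that each use the clicks and deviations of only one batch. Let $V_b^*$ be the infimum of $V(T)$ over exactly doubly robust batch-local estimators and over partitions into batches of size at most $b$.

**Theorem 3.9 (Effect of the Batch Size).** *For every $q$, we have $V_b^*\ge V(T_{DR})/b$. If all $q_i\le1/2$, then*
$$\frac{R_b}9\le V_b^*\le5R_b,\qquad\text{where}\quad R_b=V_0+w_{\max}^2+\frac1b\sum_iw_i^2 .$$

*Proof.* Let $\bar w_k$ be the largest weight in batch $k$. For a batch-local estimator, $\omega_i$ depends only on the other clicks in the batch of $i$. In (10), set $p_i=1/2$ for one largest-weight pair in every batch, and keep $p_j=q_j$ elsewhere. This gives
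$$V(T)\ge\frac14\sum_k\bar w_k^2\ge\frac1{4b}\sum_iw_i^2.$$
Together with Theorem 3.7(a), this proves both lower bounds.

For the upper bound, sort the weights in decreasing order, form consecutive batches of size $b$, and apply VCDR to each batch. By independence and Theorem 3.3, the variance is at most $V_0+5\sum_k\bar w_k^2$. For $k\ge2$, $\bar w_k^2$ is at most the mean squared weight of batch $k-1$. Hence $\sum_k\bar w_k^2\le w_{\max}^2+b^{-1}\sum_iw_i^2$. □

*Remark.* For a common score $q\le1/2$ and $n\ge1/q$, the optimal order $n/q$ is reached exactly when $bq$ is bounded below. A constant number of predicted clicks per batch is necessary and sufficient.

**Theorem 3.10 (Limit of a Common Normalizer).** *Let $m\ge2$ and $n=m^2+m$. Give $m^2$ light pairs the score $1/2$ and $m$ heavy pairs the score $1/m$. Let*
$$T=f(A)+\gamma(A)\sum_{i\in A}w_i\delta_i$$
*for arbitrary functions $f$ and $\gamma$. Suppose that $|\mathbb E_qT-\sum_i\delta_i|\le n/4$ for all $\delta$. Then*
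$$V(T)\ge m^3/1024,\qquad\text{whereas}\qquad V(T_{DR})\le m^3,\quad V(T_{VCDR})\le7m^2 .$$

*Proof.* The last two bounds follow from $V(T_{DR})=m^2+m^3/4$ and $\Lambda=7m^2-m$.

Passing to the odd part preserves the bias condition, so we may assume $f=0$. We may also assume $V(T)\le m^3/100$. Take $p_i=1/2$ for all pairs, so that $d(p,q)\le\pi\sqrt m/2$.

Let $\delta$ be the indicator of the light pairs. The bias condition gives $\mathbb E_qT\ge5m^2/8$. By (8), $\mathbb E_pT\ge0.45m^2$. Chebyshev's inequality then shows that $T\ge m^2/4$ with probability at least $3/4$. On this event $\gamma\ge1/8$, because $0\le\sum_{i\in A}w_i\delta_i\le2m^2$.

The number $N$ of heavy clicks is at least $m/2$ with probability at least $1/2$. Both events hold with probability at least $1/4$, so $\mathbb E_p[N\gamma^2]\ge m/512$.

For a heavy pair, $u_i=m\gamma o_i$, and $\operatorname{Var}_pu_i\ge\frac12\mathbb E_pu_i^2$. By (10),
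$$V(T)\ge\tfrac12m^2\,\mathbb E_p[N\gamma^2]\ge m^3/1024.$$
This proves the theorem. □

*Remark.* On one batch, BADR and self-normalized inverse propensity scoring [18] have the form in Theorem 3.10. On this instance, no choice of common factor improves the order of DR's worst-case variance while keeping the bias of the loss at most $M/4$ under accurate scores. VCDR improves it by a factor of order $\sqrt n$.

### 3.6 Discussion on the Implementation

*Computation.* Equation (1) is a monotone scalar equation and can be solved by bisection. The weights do not depend on $\delta$ or $M$, so gradients are weighted in the same way as losses.

We do not have a closed form for the $c_i$. They can be approximated in advance by simulating clicks from $q$. A relative error of at most $\epsilon$ is equivalent to rescaling each $\delta_i$ by a factor in $[1-\epsilon,1+\epsilon]$. It creates a bias of at most $\epsilon M$ in the loss at $p=q$ and multiplies the variance bound by at most $(1+\epsilon)^2$.

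*Bounded bias.* Theorem 3.7 shows that exact double robustness rules out a variance bound independent of $q$. If boundedness is required, clip $T_{VCDR}$ to $[-2n,2n]$. Clipping does not increase the variance, preserves exactness at $\delta=0$, and keeps the bias of the loss at most $3M$ for every $p$. At $p=q$, the clipping error is at most $(|T-\mathbb E_qT|-n)_+$. Integrating Theorem 3.5 bounds the resulting bias of the loss by
$$M\,\frac{30\Lambda}{n^2}\exp\Big(-\frac{n^2}{30\Lambda}\Big).$$
For scores bounded below, this is exponentially small in the batch size $n$. The bias expansion of [15] has an $O(1/n)$ remainder.

*Scores above one half.* Such pairs can be given ordinary DR terms. Each contributes variance at most $w_i^2/4$, which exceeds its share of $V_0$ by at most $1/4$.

Some restriction on large scores is necessary for Theorem 3.3. If all $q_i=1$, then $V_0=0$. Exact double robustness forces $T=0$ with no clicks and $T=n$ when all pairs are clicked and $\delta\equiv1$. Inequality (8) then gives $V^*\ge n/\pi^2$.

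## 4 Related Work

### 4.1 Stabilizing Doubly Robust Estimators

The instability of DR under misspecification is well documented [9]. Bounded estimators [19], StableDR [12], adaptive normalization [10] and BADR [15] address stability with asymptotic unbiasedness guarantees. Weight shrinkage [17] and the dynamic estimators of Ha et al. [6] trade bias for variance. Ha et al. also show that unbiased estimators of a per-pair additive form have unbounded variance as propensities vanish.

Kalavasis et al. [8] obtain robustness to small additive propensity errors under smoothness and geometric assumptions. Deshpande and Kuleshov [3] bound the error of weighting estimators through a chi-square loss, whereas Theorem 3.4 uses the cross-entropy. To our knowledge, no earlier exactly doubly robust estimator has a variance of order $V_0+w_{\max}^2$ for all true propensities.

Several ingredients of VCDR have precedents. Adjusting weights to satisfy an equation is the idea of survey calibration [4]. For $\theta\le1$, $y_i(\theta)$ is a power mean of $w_i-1$ and $1$ with exponent $-2$. Metelli et al. [14] introduced power-mean corrections of importance weights, including a data-driven choice of the mixing coefficient. Variance-stabilizing weights are used in adaptive experiments with known propensities [7]. Kuzborskij et al. [11] apply Efron–Stein bounds to self-normalized estimators. Our additions are the budget equation (1) and Lemmas 3.1 and 3.2, which together give exact unbiasedness and uniformity in $p$.

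### 4.2 Lower Bounds for Unbiased Estimation

The benchmark $V_0$ descends from the Godambe–Joshi bound [5]. The closest result is that of Aronow and Lopatto [1]. They prove that it is the exact minimax variance for bounded outcomes under a known pairwise independent design, and that the difference estimator attains it. Inequality (10) adapts their proof.

Our problem keeps the same unbiasedness constraint but takes the supremum over all independent designs. Their optimal estimator can then lose a factor of order $w_{\max}$. Corollary 3.8 shows that, for scores at most $1/2$, the minimax value itself rises by only $O(w_{\max}^2)$.

## 5 Conclusion

For independent clicks, bounded deviations and fixed scores at most $1/2$, exact double robustness is compatible with variance at most $V_0+5w_{\max}^2$ under arbitrary propensity misspecification. Our lower bounds show that this has the optimal order, and the optimal leading constant when no single weight dominates. They also identify the limits imposed by the batch size and by a common normalizer.

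The results are theoretical, and we have not evaluated VCDR in training. They do not cover scores or imputations fitted on the same clicks. The exact order of $V^*-V_0$ for widely spread scores and a closed form for the constants $c_i$ remain open.
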